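\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Minimizing Version Innovation Age Can Silence Source States in Energy-Harvesting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which values of a Markov source reach the receiver when an energy-harvesting sensor minimizes the average Version Innovation Age (VIA) over an erasure channel. Consider a two-state source with switching probabilities $p<q$, and let the VIA be capped at $D$. We prove that the optimal sensor never transmits the short-lived state if the harvesting rate $\beta$ is at most $\min\{p,(q-p)/D\}/40$, whatever the battery size and the erasure probability. The order $(q-p)/D$ is tight when $q\le 2p$ and $D\ge2$. For a large cap and in the large-battery limit, the share of updates carrying that state is zero below an explicit harvesting rate on a reliable channel. On a lossy channel it decays exponentially in $1/\beta$, with an explicit exponent. For any finite irreducible source with self-transitions, if $D$ is large and $\beta D$ is small, the sensor transmits only the states that minimize the expected number of future changes. These states can be arbitrarily rare, so the last delivered value can be wrong in a fraction of slots arbitrarily close to one.
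\end{abstract}

\section{Introduction}
A status update system exists to tell a receiver what state a source is in, but its transmissions are usually scheduled by a freshness metric. The Age of Information (AoI) \cite{kaul} measures staleness in time, and the Version AoI \cite{yates} measures it in versions. The \emph{Version Innovation Age (VIA)} \cite{via} counts the changes of a Markov source since the last delivered sample. Salimnejad, Ephremides, Kountouris, and Pappas \cite{source} minimized the average VIA of a two-state source for an energy harvesting (EH) sensor. They showed that a threshold policy is optimal. They also observed numerically that one source state has a lower threshold than the other, and attributed this to that state being more likely. For the AoI, battery-dependent thresholds were obtained in \cite{bacinoglu,arafa}. The works \cite{delfani1,delfani2} solved the rate-constrained problem for independently generated versions, which corresponds to a symmetric two-state source. Related clearing problems with Markovian input and a fixed clearing cost were studied in \cite{he}. The authors of \cite{luo} argued that metrics which treat all states alike lead to too few transmissions in alarm states, and \cite{luo,alarm} proposed metrics that give these states priority. The observation closest to ours concerns query-based sampling, where the survey \cite{survey} notes that maximizing freshness biases the observations toward the more probable states.

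This paper asks what the VIA-optimal sensor of \cite{source} actually reports. To our knowledge, this question has not been considered. We show that when energy is scarce, the difference between the thresholds can remove a state from the update stream entirely. We give conditions for and against this effect that hold for every battery size and erasure probability. For two states and a large cap, we solve the large-battery problem on a reliable channel, and find the exact decay exponent of the suppressed state's share on a lossy one. For general finite sources, we identify the states that can survive. They are determined by a Poisson equation and need not be the most likely or the longest-lived states.

\section{System Model}
We use the model of \cite{source} and allow any finite number of source states. The source $X_t$ is an irreducible Markov chain with transition matrix $P$ and stationary law $\pi$. Its switching probabilities $r(x)=1-P(x,x)$ satisfy $0<r(x)<1$, and it changes at the average rate $\lambda=\sum_x\pi(x)r(x)$. The \emph{two-state source} has $r(0)=p<q=r(1)$, so that state $1$ is the short-lived state. For this source we write
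\begin{equation}
\lambda=\frac{2pq}{p+q},\qquad \epsilon=\frac{q-p}{q+p},\qquad d=\frac{\epsilon}{\lambda}=\frac{q-p}{2pq}.
\end{equation}

The battery holds at most $B\ge1$ energy units, and the VIA is capped at $D\ge1$. These are $E_{\max}$ and $\Delta_{\max}$ in \cite{source}. In slot $t$, the sensor observes the battery level $e_t$, the source value $X_t$, and the VIA $\Delta_t$. It then transmits $X_t$ ($\alpha_t=1$) or idles ($\alpha_t=0$), and it must idle if $e_t=0$. The energy arrivals $b_t$ are i.i.d.\ Bernoulli with mean $\beta\in(0,1)$. The channel outcomes $h_t$ are i.i.d.\ Bernoulli with mean $p_s=1-p_f\in(0,1]$. The source, the arrivals, and the channel are independent, and
\begin{align}
e_{t+1}&=\min\{e_t+b_t-\alpha_t,\,B\},\\
\Delta_{t+1}&=\min\big\{(1-\alpha_th_t)\Delta_t+\mathbf 1\{X_{t+1}\ne X_t\},\,D\big\}.
\end{align}

\section{Problem Formulation}
The sensor faces a Markov decision process with state $(e_t,X_t,\Delta_t)$, action $\alpha_t$, and cost $\Delta_t$. Its optimal value over all causal policies is
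\begin{equation}
\theta=\min\ \limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T\Delta_t .
\end{equation}

\subsection{Transition Operators}
Given a state $(e,x,\Delta)$, draw an energy arrival $b$ and a next source value $x'\sim P(x,\cdot)$. Throughout the paper,
\[
k=e+b,\qquad \xi=\mathbf 1\{x'\neq x\},\qquad \Delta'=\min\{\Delta+\xi,D\}.
\]
For a function $F$ of the state, define
\begin{align*}
\cP F(e,x,\Delta)&=\E\, F(\min\{k,B\},x',\Delta'),\\
\cA F(e,x,\Delta)&=F(e,x,\Delta)-p_sF(e-1,x,0)-p_fF(e-1,x,\Delta),\qquad e\ge1,
\end{align*}
and $\cT F=F-(\cA F)^+$, where $(\cA F)^+=0$ at $e=0$. The expected next value of $F$ is $\cP F$ under idling and $\cP F-\cA\cP F$ under transmission. Hence $\cT\cP F$ is its minimum over the feasible actions.

\subsection{Analytical Results}
\begin{definition}
A law $\mu$ on feasible state-action pairs is \emph{invariant} if one transition preserves its state marginal. It is an \emph{optimal measure} if, in addition, $\E_\mu\Delta=\theta$. The \emph{share} of the source state $x$ is $\phi(x)=\mu(X=x\mid\alpha=1)$.
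\end{definition}
Every limit point of the expected state-action frequencies of an optimal policy is an optimal measure. Transmitting whenever possible gives $\theta<D$, so $\mu(\alpha=1)>0$. Since erasures are independent of the state, $\phi(x)$ is also the share of the delivered updates that carry $x$. All statements about $\phi$ hold for every choice of optimal measure.

\begin{definition}
The \emph{excess activity} of $x$ is $u(x)=\sum_{t\ge0}(\E_x r(X_t)-\lambda)$, where $X_0=x$ under $\E_x$. A state is \emph{quietest} if it minimizes $u$.
\end{definition}
Thus $u(x)$ is the expected number of future changes in excess of the stationary rate. It solves the Poisson equation $u-Pu=r-\lambda$. For the two-state source, $u(1)-u(0)=\epsilon$.

\begin{proposition}\label{prop:bellman}
The value $\theta$ is independent of the initial state. There is a function $V$ such that, with $W=\cP V$ and $a=\cA W/p_s$,
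\begin{equation}\label{bellman}
\theta+V=\Delta+W-p_sa^+ .
\end{equation}
Moreover, the following hold with $M(e,x)=V(e,x,1)-V(e,x,0)$.
\begin{enumerate}
\item[(i)] $V-\Delta$ is nondecreasing and concave in $\Delta$, and $M$ is nonincreasing in $e$. The function $a$ is nondecreasing in $e$, and $a\le0$ at $\Delta=0$.
\item[(ii)] $M(e,x)$ is at most the expected time of the $D$th change of the source started at $x$.
\item[(iii)] For $e\ge1$,
\begin{equation}\label{rec}
a(e,x,\Delta)=\E\big[J-\xi M(k-1,x')\big],
\end{equation}
where
\[
J=\begin{cases}
\Delta'+\min\{a(k,x',\Delta'),0\}+p_f\,a^+(k-1,x',\Delta'),&k\le B,\\
V(B,x',\Delta')-V(B,x',0),&k=B+1.
\end{cases}
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:bellman}.\end{IEEEproof}

The function $a$ measures the advantage of transmitting. Integrating \eqref{bellman} shows that an optimal measure never transmits where $a<0$ and never idles where $a>0$. Our first theorem concerns exactly the system of \cite{source}.

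\begin{theorem}\label{thm:two}
For the two-state source, the following hold for all $B\ge1$ and $p_s\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\displaystyle\beta\le\frac1{40}\min\Big\{p,\frac{q-p}{D}\Big\}$, then $a(e,1,\Delta)<0$ for all $e\ge1$ and all $\Delta$. In particular, $\phi(1)=0$.
\item[(b)] If $D\ge2$ and $\displaystyle\beta>200\,\frac qp\cdot\frac{q-p}{D}$, then $0<\phi(1)<1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:two}.\end{IEEEproof}

For $q\le2p$ and $D\ge2$, both bounds are within absolute constant factors of $(q-p)/D$. Part (a) does not require the VIA to stay near its cap. For example, it applies when $\beta=p/40$ and $D\le(q-p)/p$. Transmitting whenever possible then gives $\theta\le\lambda/(\beta p_s)\le80/p_s$, while $D$ can be arbitrarily large if $p$ is small.

With a large battery, the suppression persists however large the cap is. For integers $n\ge0$, let $\psi(n)=n^2$ if $n$ is even and $\psi(n)=n^2+\epsilon n$ if $n$ is odd. Let $\hat\psi$ be the lower convex envelope of $\psi$.

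\begin{theorem}\label{thm:large}
For the two-state source, fix $D>8/(\beta p_s)$ and let $B\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $p_s=1$ and $K=\lambda/\beta\ge1$. Let $n$ be an odd integer with $|K-n|\le1$. Then
\begin{equation}\label{exact}
\theta\to\lambda-\frac{1+\epsilon}{2}+\frac{\hat\psi(K)}{2K},\qquad
\phi(1)\to\begin{cases}(1-|K-n|)/2,&\epsilon n<1,\\ 0,&\epsilon n>1.\end{cases}
\end{equation}
\item[(b)] Suppose that $p_s<1$, and set
\[
\rho=\frac{p\,p_f}{p_s+p\,p_f},\qquad \kappa=\frac{\epsilon q}{2\,[\,p_s+p_f(p+q)\,]}.
\]
There are $c,C,\beta_0>0$, depending only on $p,q,p_s$, such that for $\beta\le\beta_0$ every limit point of $\phi(1)$ lies in $[c\rho^{\kappa/\beta},C\rho^{\kappa/\beta}]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:large}.\end{IEEEproof}

If $q>2p$, part (a) gives $\phi(1)\to0$ for all $\beta\le\lambda/2$. The source enters state $1$ at exactly the rate $\lambda/2$. So if state $1$ is an alarm, a sensor with a reliable channel, a large battery, and one energy unit per alarm reports almost none of the alarms.

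\begin{theorem}\label{thm:general}
For every source as in Section II, there are $c,C,D_0>0$, depending only on $P$, such that the following hold for all $B\ge1$ and $p_s\in(0,1]$.
\begin{enumerate}
\item[(a)] If $D\ge D_0$ and $\beta D\le c$, then $\phi(x)=0$ for every $x$ that is not quietest.
\item[(b)] If $\beta D> C$, then $\phi(x)>0$ for every $x$.
\end{enumerate}
There are also $c',C'>0$, depending only on $P$ and $p_s$, with the following property.
\begin{enumerate}
\item[(c)] For all $\beta$ and $D$, and every $x$ that is not quietest,
$\ \limsup_{B\to\infty}\phi(x)\le C'\exp(-c'\min\{D,1/\beta\})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:general}.\end{IEEEproof}

With two states, the quietest state is also the more likely one. With three, it can be the least likely.

\begin{corollary}\label{cor}
For every $\zeta\in(0,1)$, there is a three-state source with the following property. In the regime of Theorem \ref{thm:general}(a), under any stationary optimal policy, the last delivered value differs from $X_t$ in a long-run fraction of slots greater than $1-\zeta$.
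\end{corollary}
\begin{IEEEproof}
On the states $0,1,2$, take
\[
P=\begin{pmatrix}0.6&0.4&0\\ 0.7(1-\zeta)&0.3&0.7\zeta\\ 0.5&0&0.5\end{pmatrix}.
\]
Between successive entries into state $0$ there are, on average, $55/14+2\zeta$ slots and $2+\zeta$ changes. Hence $\lambda>1/2$ and $\pi(2)=2\zeta/(55/14+2\zeta)<\zeta$. The Poisson equation gives $u(0)-u(1)=1-\lambda/0.4<0$ and $u(2)-u(0)=1-\lambda/0.5<0$. Thus state $2$ is the only quietest state. A stationary optimal policy eventually enters a recurrent class whose stationary law is an optimal measure. In that class deliveries occur infinitely often, and all of them carry the value $2$.
\end{IEEEproof}

\section{Numerical Results}
We evaluate our formulas for $p=0.4$ and $q=0.7$, one of the sources used in \cite{source}. No simulation is involved. Here $\lambda=28/55$ and $\epsilon=3/11$. The randomized and greedy baselines of \cite{source} ignore the source, so a fraction $\pi(1)=4/11$ of their updates carry state $1$. For $p_s=1$ and $D>8/\beta$, \eqref{exact} gives the following large-battery limits.
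\begin{center}
\begin{tabular}{c|cccccc}
$K$&1&2&3&4&5&6\\ \hline
$\beta$&0.509&0.255&0.170&0.127&0.102&0.085\\
$\theta$&0.509&0.873&1.509&1.873&2.473&2.873\\
$\phi(1)$&$1/2$&0&$1/2$&0&0&0
\end{tabular}
\end{center}
The share of state $1$ is not monotone in $\beta$, because an even number of changes returns the source to the value last delivered. At $K=3$, the sensor transmits after every third change and the delivered values alternate. At $K=5$, it does better by mixing four and six changes, so that it always transmits in state $0$. The limiting share is zero for all $\beta\le7/55$. For $p_s=0.5$, Theorem \ref{thm:large}(b) gives a share of order $(2/7)^{1/(11\beta)}$ as $\beta\to0$.

\section{Conclusion}
The VIA charges all source changes equally, yet minimizing it with scarce energy can strongly select the values that the receiver sees. The selected states are those followed by the fewest changes, even when they are rare. An application that needs every state to be reported must therefore impose this separately. We did not optimize the constants in Theorem \ref{thm:two}, and we have not shown that a finite battery has a single critical harvesting rate. Our results concern the delivered values. A receiver that also exploits the timing of the updates, as in \cite{santi}, may learn more.

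\appendices
\section{Proof of Proposition \ref{prop:bellman}}\label{app:bellman}
As in \cite{source}, we propagate inequalities through value iteration. Monotonicity in the battery level has AoI counterparts in \cite{bacinoglu,arafa}, and serves here only as a tool. Let $\cF$ be the closed convex cone of functions $F$ such that
\begin{enumerate}
\item[(F1)] $F$ is nonincreasing in $e$, and nondecreasing and concave in $\Delta$;
\item[(F2)] $F(e,x,\Delta+1)-F(e,x,\Delta)$ is nonincreasing in $e$;
\item[(F3)] $\cA F$ is nondecreasing in $e\in\{1,\dots,B\}$.
\end{enumerate}
It contains $\Delta$ and the constants. Let $F\in\cF$.

\emph{Step 1: $\cP F\in\cF$.} Properties (F1) and (F2) hold for each outcome of $(b,x')$. For (F3), write $\cA\cP F=\E\,\Phi(k)$, where
\begin{equation}\label{Phi}
\Phi(k)=F(\min\{k,B\},x',\Delta')-p_sF(k-1,x',\xi)-p_fF(k-1,x',\Delta').
\end{equation}
For $k\le B$, this equals $\cA F(k,x',\Delta')-p_s[F(k-1,x',\xi)-F(k-1,x',0)]$, which is nondecreasing in $k$ by (F2) and (F3). Also, $\Phi(B+1)\ge\Phi(B)$ by (F1).

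\emph{Step 2: $G=\cT F\in\cF$.} We suppress $x$. The function $G$ is the smaller of the idling value $F(e,\Delta)$ and, if $e\geq1$, the transmission value $p_sF(e-1,0)+p_fF(e-1,\Delta)$. Both satisfy (F1) and (F2), and $G$ inherits (F1). Since $\cA F(e,0)\le0$, we have $G(e,0)=F(e,0)$. Therefore
\begin{equation}\label{AT}
\cA G(e,\Delta)=\min\{\cA F(e,\Delta),0\}+p_f(\cA F)^+(e-1,\Delta),
\end{equation}
which gives (F3). For (F2), we must show that for $\Delta_1<\Delta_2$,
\begin{equation}\label{sub}
G(e+1,\Delta_2)+G(e,\Delta_1)\le G(e,\Delta_2)+G(e+1,\Delta_1).
\end{equation}
If one action attains both minima on the right, use it twice on the left. Otherwise, bound the left side by transmitting at $(e+1,\Delta_2)$ and idling at $(e,\Delta_1)$. This bound is
\[
F(e+1,\Delta_2)-\cA F(e+1,\Delta_2)+F(e,\Delta_1).
\]
If the right side of \eqref{sub} transmits at $(e,\Delta_2)$, it is at least this bound by (F2) and (F3). If it transmits at $(e+1,\Delta_1)$, it exceeds the bound by $p_s[F(e,\Delta_2)-F(e,\Delta_1)]\ge0$.

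\emph{Step 3: the average-cost limit.} The $\eta$-discounted value function $V_\eta$ is the limit of the iterates of $F\mapsto\Delta+\eta\cT\cP F$ from $0$, so $V_\eta\in\cF$. A sensor started at $(e,x,1)$ can copy the actions of one started at $(e,x,0)$. Their VIAs differ by at most one and agree from the $D$th change on. This gives (ii) for $V_\eta$.

The minimum of $V_\eta$ is attained at some $(B,x,0)$. By concavity and (ii), $V_\eta(B,x,D)$ exceeds it by an amount bounded in $\eta$. Idling reaches $(B,x,D)$ from every state in finite expected time, so $V_\eta-\min V_\eta$ is bounded. Along a subsequence $\eta\uparrow1$, it converges to some $V\in\cF$, and $(1-\eta)\min V_\eta$ converges to a constant. These limits satisfy \eqref{bellman}, and so the constant is the optimal average cost from every state \cite{puterman}. Part (i) follows from $V,W,\cT W\in\cF$. For (iii), take $F=V$ in \eqref{Phi}, use $\cA V=p_s\Delta+\cA\cT W$, and apply \eqref{AT} with $F=W$.

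\section{Estimates That Are Uniform in the Battery Size}\label{app:est}
Put $\gamma=D-\theta$. At a full battery, write $v(x,\Delta)=V(B,x,\Delta)$, $U(x)=v(x,0)$, and $M(x)=M(B,x)$. Let $H_{xy}=\E_x\min\{t\ge1:X_t=y\}$ and $H=\max_{x,y}H_{xy}$. By \eqref{bellman},
\begin{equation}\label{idle}
v(x,\Delta)\le\Delta-\theta+\E\,v(x',\Delta'),
\end{equation}
with equality if $a(B,x,\Delta)\le0$. Idling is optimal at $\Delta=0$, it is feasible at $\Delta=1$, and $V$ is concave in $\Delta$. Hence
\begin{align}
\E_x[\xi M(x')]&=\theta+U(x)-\E_xU(x'),\label{poisson}\\
M(e,x)&\le1+\E\,M(\min\{k,B\},x').\label{subh}
\end{align}

\begin{lemma}\label{lem:full}
For all $x,y$, we have $M(B-1,x)\le1/\beta+\max_{x'}M(x')$ and
\begin{equation}\label{approx}
\Big|M(x)-\frac\theta\lambda\Big|\le H,\qquad
\Big|U(x)-U(y)-\frac\theta\lambda\big(u(x)-u(y)\big)\Big|\le H^2.
\end{equation}
For the two-state source, with $\delta=U(1)-U(0)$,
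\begin{gather}
M(0)=\theta/q+\delta,\qquad M(1)=\theta/p-\delta,\qquad \max_xM(x)\le2\theta/\lambda,\label{twoM}\\
\delta\ge\theta d-\min\{1/(2q),\,\gamma/\lambda\}.\label{delta}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The first claim follows by maximizing \eqref{subh} over $x$ at $e=B-1$. Iterating \eqref{subh} at $e=B$ until the source hits $y$ gives $M(x)\le M(y)+H$. Averaging \eqref{poisson} under $\pi$ shows that $\theta/\lambda$ is a weighted average of the values $M(x)$. This proves the first bound in \eqref{approx}. By \eqref{poisson} and the Poisson equation,
\[
(I-P)(U-\theta u/\lambda)(x)=\E_x[\xi(M(x')-\theta/\lambda)]\in[-H,H].
\]
Summing along the source until it hits $y$ proves the second bound.

For two states, the identities in \eqref{twoM} are \eqref{poisson}. Their sum is $2\theta/\lambda$, and $M\ge0$. By \eqref{subh}, $M(1)\le1/q+M(0)$, which gives $\delta\ge\theta d-1/(2q)$. Proposition \ref{prop:bellman}(ii) gives
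\begin{equation}\label{Mcap}
M(e,1)\le\frac{\lceil D/2\rceil}{q}+\frac{\lfloor D/2\rfloor}{p}\le\frac D\lambda,\qquad
M(e,0)\le\frac{\lceil D/2\rceil}{p}+\frac{\lfloor D/2\rfloor}{q}.
\end{equation}
Since $1/p=1/\lambda+d$, we obtain $\delta=\theta/p-M(1)\ge\theta d-\gamma/\lambda$.
\end{IEEEproof}

\begin{lemma}\label{lem:theta}
Let $\nu=\beta p_s/\min_xr(x)$. Then $\theta\ge\sum_{j=1}^D(1-j\nu)^+$. If $\nu<1$, then
\begin{equation}\label{thetalow}
\theta\ge\frac{1-\nu}2\min\Big\{D,\frac1\nu\Big\},\qquad
\gamma\le\nu D\min\Big\{D,\frac1\nu\Big\}\le\frac{2\nu D\theta}{1-\nu}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
An optimal measure has $\mu(\alpha=1)\le\beta$ by energy balance. Fix $j<D$. The probability flow into $\{\Delta\le j\}$ is at most $p_s\mu(\Delta>j,\alpha=1)$. The flow out is at least $\min_xr(x)\,[\mu(\Delta=j)-p_s\mu(\Delta=j,\alpha=1)]$. The two flows are equal, so $\mu(\Delta=j)\le\nu$. Now use $\theta=\sum_{j=1}^D\mu(\Delta\ge j)$. If $\nu D\le1$, the resulting bound is $D-\nu D(D+1)/2$. Otherwise it is at least $1/(2\nu)-1/2$, by the trapezoid inequality for convex functions. Both cases give \eqref{thetalow}.
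\end{IEEEproof}

The next lemma bounds the cost of postponing a transmission until the source visits $y$. There are two contributions, the delay and the risk of a battery overflow.

\begin{lemma}\label{lem:silent}
Let $R_y=\max_{x'}v(x',D)-U(y)$. For all $e\ge1$ and all $x,y,\Delta$,
\[
a(e,x,\Delta)\le(H_{xy}+H_{yy})\Big(\frac\gamma{p_s}+\beta R_y\Big)-\big[U(x)-U(y)\big].
\]
\end{lemma}
\begin{IEEEproof}
Let $z(e,x)=[\max_\Delta a(e,x,\Delta)+U(x)-U(y)]^+$ for $e\ge1$, and $z(0,x)=0$. In \eqref{rec}, use $M(k-1,x')\ge M(x')$ and then \eqref{poisson}. This gives
\[
a(e,x,\Delta)+U(x)-U(y)\le\E[J-\theta+U(x')-U(y)].
\]
For $k\le B$, monotonicity of $a$ in $e$ gives $J\le D+a(k,x',\Delta')$. We also have $J\le D+p_fa^+(k-1,x',\Delta')$. Use the second bound if $x'=y$ and the first otherwise. Since $\gamma,R_y\ge0$, we obtain
\[
z(e,x)\le\gamma+\E Z,\qquad
Z=\begin{cases}z(k,x'),&k\le B,\ x'\ne y,\\ p_f\,z(k-1,y),&k\le B,\ x'=y,\\ R_y,&k=B+1.\end{cases}
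\]
Consider an auxiliary sensor that starts at $(e,x)$ at time $0$ and transmits exactly at the times $t\ge1$ with $X_t=y$. Stop it at its first success, at its first overflow, or when its battery empties. Iterating the last inequality bounds $z(e,x)$ by $\gamma$ times the expected stopping time, plus $R_y$ times the overflow probability. The expected stopping time is at most $H_{xy}+p_fH_{yy}/p_s\le(H_{xy}+H_{yy})/p_s$.

Let $L_0$ be the energy that arrives before the first of these visits to $y$, and let $L_i$ be the energy that arrives between visits $i$ and $i+1$. Then $\E L_0=\beta H_{xy}$, and $L_1,L_2,\dots$ are i.i.d.\ with mean $\beta H_{yy}$. An overflow requires either $L_0\ge1$ or $L_1+\dots+L_n>n$ for some $n$. For nonnegative i.i.d.\ variables, the maximal ergodic inequality \cite{durrett} states that $\Pr[\sup_n(L_1+\dots+L_n)/n>1]\le\E L_1$. The overflow probability is therefore at most $\beta(H_{xy}+H_{yy})$.
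\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Suppose that some state has share zero under some optimal measure. Then there is a state $x$ for which $Y=W(B,x,D)-W(B,x,0)\ge0$ satisfies
\[
v(x,D)-v(x,0)=D+Y,\qquad D+\beta Y\le\E_x[\xi M(B-1,x')].
\]
\end{lemma}
\begin{IEEEproof}
Let $\phi(x_0)=0$. The support of the measure is closed under transitions of positive probability. Start in the support, let no energy arrive, and move the source to $x_0$. Then repeat $B+1$ times a closed source path at $x_0$ that contains at least $D$ changes. At most $B$ transmissions occur, so some repetition has none and ends in a state $(e,x_0,D)$. From there, keep the source at $x_0$ and let energy arrive. The sensor idles, so $(B,x_0,D)$ is in the support and $a(B,x_0,D)\le0$.

Now let $x$ minimize $a(B,\cdot,D)$, with minimum $a_*\le0$. Equality in \eqref{idle} at $(x,D)$ and $(x,0)$ gives the first claim. By \eqref{rec},
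\[
a_*\ge(1-\beta)\big(D+a_*-\E_x[\xi M(B-1,x')]\big)+\beta Y .
\]
Since $\beta a_*\le0$ and $Y\ge0$, the second claim follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
\emph{Part (a).} Here $\nu=\beta p_s/p\le1/40$. Lemma \ref{lem:theta} gives $\theta\ge39/40$ and $\gamma/p_s\le2.1\,\beta D\theta/p$. By concavity and \eqref{twoM},
\[
R_0\le\max\{DM(0),\ \theta/p+(D-1)M(1)\}\le2D\theta/p .
\]
Also, $H_{10}+H_{00}=(1+p+q)/q\le3/q$. The hypothesis gives $\beta D/(pq)\le d/20$, so Lemma \ref{lem:silent} yields
\[
a(e,1,\Delta)\le12.3\,\frac{\beta D\theta}{pq}-\delta\le0.615\,\theta d-\delta .
\]
If $q\le4p$, then $1/\lambda\le2.5/q$, and so $\gamma/\lambda\le5.25\,\beta D\theta/(pq)\le0.27\,\theta d$. If $q>4p$, then $1/(2q)<d/3\le0.35\,\theta d$. In both cases \eqref{delta} gives $\delta\ge0.65\,\theta d$, and hence $a(e,1,\Delta)<0$.

\emph{Part (b).} Suppose that some share is zero, and put $\Gamma=q(q-p)/p$. We show that $\beta D\le200\,\Gamma$. The state $x$ of Lemma \ref{lem:conv} cannot be $0$, since \eqref{Mcap} would then give $D\le pD/\lambda<D$. Hence $x=1$ and $D+\beta Y\le qM(B-1,0)$. Using \eqref{Mcap} with $\lceil D/2\rceil\le2D/3$, and using Lemma \ref{lem:full}, we get respectively
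\begin{align}
\beta Y&\le\frac{2D(q-p)}{3p},\label{cA}\\
D+\beta Y&\le\frac q\beta+\Big(1+\frac qp\Big)\theta.\label{cB}
\end{align}

Next we bound $Y$ from below. Its definition and Lemma \ref{lem:conv} give $Y=(1-q)(D+Y)+q[v(0,D)-v(0,1)]$. Therefore
\[
Y=(1-q)D/q+v(0,D)-v(0,1).
\]
By Proposition \ref{prop:bellman}(i), $v(0,D)-v(0,1)\ge D-1$. Alternatively, iterate \eqref{idle} from $(0,1)$ through $2n$ changes, where $n=\lfloor\theta/2\rfloor$. All terms $\theta-\Delta$ along the way are nonnegative. Keeping only those in state $0$ gives $v(0,D)-v(0,1)\ge\sum_{i=1}^n(\theta-2i+1)/p=n(\theta-n)/p$. Thus
\begin{equation}\label{Ylow}
Y\ge\frac D{2q},\qquad Y\ge\frac{\theta^2-4}{4p}.
\end{equation}

\emph{Case 1: $q\le2p$.} By \eqref{cA} and \eqref{Ylow}, $\beta\le4\Gamma/3$, which settles $D\le100$. Let $D>100$. If $\beta D\ge2q$, then \eqref{cB} gives $\theta\ge D/6$. Otherwise $\nu\le4/D$, and Lemma \ref{lem:theta} gives $\theta\ge\sum_{j=1}^D(1-4j/D)^+\ge D/8-1/2$. Either way $\theta\ge0.12D$, so $\theta^2-4\ge0.014D^2$. Now \eqref{cA} and \eqref{Ylow} give $\beta D\le191(q-p)\le191\,\Gamma$.

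\emph{Case 2: $q>2p$.} If $\theta\ge3$, then $Y\ge\theta^2/(8p)$, and \eqref{cB} gives
\[
D\le\frac q\beta+\frac{3q\theta}{2p}-\frac{\beta\theta^2}{8p}\le\frac q\beta+\frac{9q^2}{2p\beta}.
\]
If $\theta<3$, then $D+\beta D/(2q)\le q/\beta+9q/(2p)$, so either $\beta D\le q$ or $\beta D\le9q^2/p$. In all of these situations, $\beta D\le9q^2/p\le18\,\Gamma$.

\section{Proof of Theorem \ref{thm:large}}\label{app:large}
\subsection{The Large-Battery Limit}
This subsection applies to any source. Delete the battery, and minimize $\E_\mu\Delta$ over the invariant laws $\mu$ of $(X,\Delta,\alpha)$ with $\mu(\alpha=1)\le\beta$. We call this linear program the \emph{relaxed problem} and denote its value by $\theta_\infty$. Lemma \ref{lem:theta} holds for $\theta_\infty$, with the same proof.

\begin{lemma}\label{lem:limit}
As $B\to\infty$, we have $\theta\to\theta_\infty$, and every limit point of the $(X,\Delta,\alpha)$-marginals of optimal measures solves the relaxed problem.
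\end{lemma}
\begin{IEEEproof}
These marginals are feasible, so it suffices to show that $\limsup_B\theta\le\theta_\infty$. Let $\mu^\circ$ be the invariant law of the policy that transmits independently with probability $\beta/2$. It has full support. Mixing a relaxed solution with a small amount of $\mu^\circ$ gives an irreducible stationary policy whose rate is below $\beta$ and whose cost is arbitrarily close to $\theta_\infty$.

Divide time into blocks of $n$ slots and let $B\ge2n$. The sensor runs this policy on a virtual VIA. It copies the virtual transmissions, but spends in each block only the energy harvested in the preceding block. When this budget is exhausted, it simulates the virtual channel outcomes. By the law of large numbers, the budget suffices for the whole block with probability tending to one as $n\to\infty$. In such a block, the real and virtual VIAs agree from the $D$th change on. The difference between the average costs therefore tends to zero.
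\end{IEEEproof}

We now use the standard Lagrangian method \cite{altman}. By linear programming duality, there is an $\ell\ge0$ such that every relaxed solution minimizes $\E_\mu[\Delta+\ell\alpha]$ over all invariant laws. The minimum is $g=\theta_\infty+\ell\beta$, and $\mu(\alpha=1)=\beta$ if $\ell>0$. Comparing with $\mu^\circ$ gives $g\le2\lambda/(\beta p_s)+\ell\beta/2$. Since $\ell\beta\le g$,
\begin{equation}\label{gbound}
\theta_\infty\le g\le4\lambda/(\beta p_s).
\end{equation}

For the rest of this appendix, $v,U,M,a$ refer to this priced problem. Its Bellman operator preserves monotonicity and concavity in $\Delta$. Step 3 of Appendix \ref{app:bellman} therefore gives a concave $v$, with $v-\Delta$ nondecreasing, such that
\[
g+v=\Delta+w-p_sa^+,\qquad w(x,\Delta)=\E\,v(x',\Delta'),\qquad a(x,\Delta)=w(x,\Delta)-w(x,0)-\ell/p_s .
\]
Relaxed solutions transmit where $a>0$ and idle where $a<0$. Since $P(x,x)>0$, the function $a$ is strictly increasing in $\Delta$. Relations \eqref{poisson}--\eqref{twoM} hold with $g$ in place of $\theta$ and without the battery argument, by the same proofs. Substituting the Bellman equation into the definition of $a$ gives
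\begin{equation}\label{rec2}
a(x,\Delta)=\E\big[\Delta'-\xi M(x')+(a-p_sa^+)(x',\Delta')\big].
\end{equation}

Let $y$ minimize $U$, and put $z(x,\Delta)=a(x,\Delta)+U(x)-U(y)$. Let $\sigma$ be the time of the first success when the sensor transmits exactly at the times $t\ge1$ with $X_t=y$. Write $T_x=\E_x\sigma=H_{xy}+p_fH_{yy}/p_s$. The constants in $O(1)$ depend only on $P$ and $p_s$.

\begin{lemma}\label{lem:gap}
We have $z(x,\Delta)\le(\Delta-g)T_x+O(1)$. If $g<\Delta\le D$, then $a(y,\Delta)>0$ and
\begin{equation}\label{zlow}
z(x,\Delta)\ge\Delta-g+\E\big[(z-p_sa^+)(x',\Delta)\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{poisson} and \eqref{rec2}, $z(x,\Delta)=\E[\Delta'-g+(z-p_sa^+)(x',\Delta')]$. The last term is at most $z(x',\Delta')$, and it is at most $p_fz(x',\Delta')$ when $x'=y$. Iterating gives $z(x,\Delta)\le\E_x\sum_{t=1}^\sigma(\Delta+t-g)$, which is the first claim.

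The function $z-p_sa^+$ is nondecreasing in $\Delta$, which gives \eqref{zlow}. Since $a\le z$, we have $z-p_sa^+\ge\min\{z,0\}$. If $\min_xz(x,\Delta)\le0$, then \eqref{zlow} at a minimizer would give $\Delta\le g$. Hence $a(y,\Delta)=z(y,\Delta)>0$.
\end{IEEEproof}

We return to the two-state source with $D>8/(\beta p_s)$. By \eqref{twoM} and \eqref{gbound}, $\max_xM(x)<D$. If $a_*=\min_xa(x,D)\le0$, then \eqref{rec2} gives $a_*\ge D-\max_xM(x)+a_*$, a contradiction. So $a(\cdot,D)>0$, and every relaxed solution transmits at $\Delta=D$.

\subsection{Proof of Part (a)}
Consider an invariant law that always transmits at $\Delta=D$. Source values are added modulo $2$. For $1\le n\le D$, let $f(x,n)=\mu(X=x+n,\Delta=n,\alpha=1)$. This is the rate of the \emph{cycles} of type $(x,n)$, which start with a delivery of $x$ and end with the next delivery, $n$ changes later.

Solve the balance equations downward from $D$. Just after the decision, the probability that the source value is $x+j$ and that $j$ changes remain undelivered is $\sum_{n>j}f(x,n)/r(x+j)$. Note that $1/r(x)=(1+(-1)^x\epsilon)/\lambda$. The balance at $j=0$, the normalization, and the rate constraint become
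\begin{equation}\label{LP}
\sum_{n\text{ odd}}f(0,n)=\sum_{n\text{ odd}}f(1,n),\qquad\sum_{x,n}nf(x,n)=\lambda,\qquad\sum_{x,n}f(x,n)\le\beta .
\end{equation}
Conversely, every $f\ge0$ satisfying \eqref{LP} defines a feasible law. Its cost is
\[
\lambda+\sum_{x,n}f(x,n)\sum_{j<n}\frac j{r(x+j)}=\lambda-\frac{1+\epsilon}2+\frac1{2\lambda}\sum_{x,n}f(x,n)\Psi(x,n),
\]
where
\[
\begin{array}{lll}
\Psi(0,n)=n^2,&\Psi(1,n)=n^2+2\epsilon n,&n\text{ even},\\
\Psi(0,n)=n^2+\epsilon(2n-1),\quad&\Psi(1,n)=n^2+\epsilon,\quad&n\text{ odd}.
\end{array}
\]

An optimal $f$ therefore has $f(1,n)=0$ for even $n$. By \eqref{LP}, the odd cycles can be matched in pairs $(0,m-i)$ and $(1,m+i)$, with integers $m$ and $i$. Such a pair has total $\Psi$-cost $2[m^2+\epsilon m+i(i-\epsilon)]$. If $i\ne0$, it is strictly cheaper to use two cycles $(0,m)$ when $m$ is even, or the pair $(0,m),(1,m)$ when $m$ is odd. These replacements preserve \eqref{LP}. Hence an optimal $f$ has $f(0,n)=f(1,n)$ for odd $n$.

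It remains to choose the law $(f(0,n)+f(1,n))/\beta$ of $n$, with any missing mass placed at $0$. This law has mean $K$ and must minimize the mean of $\psi$. The minimum is $\hat\psi(K)$, which gives the limit of $\theta$.

Since $\psi(n)\ge n^2$ with equality for even $n$, every even integer is a vertex of $\hat\psi$. At an odd $n$, the chord between the two neighbors has height $n^2+1$. Thus $n$ is a vertex if $\epsilon n<1$, and $\psi(n)>\hat\psi(n)$ if $\epsilon n>1$. In particular, $1$ is a vertex. As $K\geq1$, no mass is placed at $0$, and no rate is left for transmissions at $\Delta=0$. For the odd $n$ of the theorem, we have $n+1\le D$. The optimal law puts mass $1-|K-n|$ on $n$ if $\epsilon n<1$, and none if $\epsilon n>1$. The rest lies on $n\pm1$. Half of the odd cycles and none of the even cycles end in state $1$, so Lemma \ref{lem:limit} gives \eqref{exact}.

\subsection{Proof of Part (b)}
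Let $\tau_x=\min\{\Delta:a(x,\Delta)\ge0\}$. In state $x$, a relaxed solution idles below $\tau_x$, and transmits above $\tau_x$ and at $D$. As $\beta\to0$, Lemma \ref{lem:theta} and \eqref{gbound} give $g\to\infty$. By \eqref{approx}, $\delta=gd+O(1)$, so $y=0$ for small $\beta$. Lemma \ref{lem:gap} then gives
\[
\tau_0=g+O(1),\qquad\tau_1\ge g+\delta/T_1-O(1).
\]
If $g<\Delta<\tau_1$, then $(z-p_sa^+)(x',\Delta)$ equals $p_fz(0,\Delta)$ for $x'=0$ and $z(1,\Delta)$ for $x'=1$. Iterating \eqref{zlow} gives $(\Delta-g)T_1\le z(1,\Delta)<\delta$. Hence $\tau_1=g+\delta/T_1+O(1)$.

Since $\tau_0>0$ and $a(0,0)=-\ell/p_s$, we have $\ell>0$. Deliveries therefore occur at rate $\beta p_s$, and the mean number of changes between them is $\lambda/(\beta p_s)$. By the threshold structure, this mean is also $\tau_0+O(1)$. So $g=\lambda/(\beta p_s)+O(1)$. With $T_1=[p_s+p_f(p+q)]/(qp_s)$, we conclude that
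\[
\tau_1-\tau_0=2\kappa/\beta+O(1).
\]

A cycle can end in state $1$ only if it survives all sojourns in state $0$ with $\tau_0<\Delta<\tau_1$. There are $\kappa/\beta+O(1)$ of them, whichever value starts the cycle. Each is survived, independently, with probability $\sum_{j\ge1}p(1-p)^{j-1}p_f^{\,j}=\rho$. Given that all are survived, the cycle ends in state $1$ with probability bounded away from zero. Indeed, only a bounded number of further sojourns must be survived before the sensor surely transmits in state $1$. Thus the share of state $1$ is within constant factors of $\rho^{\kappa/\beta}$, and Lemma \ref{lem:limit} completes the proof.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Parts (a) and (b) use the finite-battery notation of Appendix \ref{app:est}. The constants $C_1,C_2$ depend only on $P$.

\emph{Part (a).} Take $c\le\min_xr(x)/2$, so that $\nu D\le1/2$. Lemma \ref{lem:theta} gives $\theta\ge D/4$ and $\gamma/p_s\le\beta D^2/\min_xr(x)$. Let $y$ be quietest. By concavity, $R_y\le\max_{x'}[U(x')-U(y)+DM(x')]$. By \eqref{approx} and $\theta\le D$, this is at most a source constant times $D^2$. Lemma \ref{lem:silent} and \eqref{approx} now give
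\[
a(e,x,\Delta)\le C_1\beta D^2+H^2-\frac D{4\lambda}\big(u(x)-u(y)\big).
\]
If $x$ is not quietest, this is negative for small enough $c$ and large enough $D_0$.

\emph{Part (b).} Suppose that some share is zero, and take $x$ and $Y$ from Lemma \ref{lem:conv}. Iterate \eqref{idle} from $(x,0)$ up to the time $S$ of the $n$th return to $x$. Since $\E S\ge n$ and $\E S^2\le2C_2n^2$,
\[
D+Y=v(x,D)-v(x,0)\ge\E\sum_{t<S}(\theta-t)\ge\theta n-C_2n^2 .
\]
Choosing $n=\lfloor\theta/(2C_2)\rfloor$ gives $D+Y\ge\theta^2/(4C_2)-C_2$. Lemmas \ref{lem:conv} and \ref{lem:full} give
\[
D+\beta(D+Y)\le2(D+\beta Y)\le2(1/\beta+\theta/\lambda+H).
\]
Combining these bounds and maximizing over $\theta$, we get $\beta D\le2+2H+C_2+4C_2/\lambda^2$.

\emph{Part (c).} We use the notation of Appendix \ref{app:large}, and all constants now depend only on $P$ and $p_s$. By Lemma \ref{lem:limit}, it suffices to consider a relaxed solution. By enlarging $C'$, we may assume that $\min\{D,1/\beta\}$ is large. Lemma \ref{lem:theta} and \eqref{gbound} then give $g\ge c_1\min\{D,1/\beta\}$ with $c_1>0$.

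Let $x$ not be quietest. Since $y$ minimizes $U$, \eqref{approx} gives $U(x)-U(y)\ge g(u(x)-\min u)/\lambda-H^2$. By Lemma \ref{lem:gap}, a transmission in state $x$ requires $\Delta\ge g+c_2g-O(1)$ with $c_2>0$. The same lemma shows that the sensor transmits at every visit to $y$ once $\Delta>g$. The VIA grows by at most one per slot. So a cycle can end in $x$ only if, after the VIA first exceeds $g$, at least $c_2g-O(1)$ slots pass without a success in state $y$. By irreducibility, the probability of this event is exponentially small in $g$, uniformly in the value that starts the cycle. This proves (c).

\end{document}
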